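# FINDING A DISCRIMINANT SUBSPACE IN INDEPENDENT NOISE OF UNKNOWN DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study labelled data in $\mathbb R^d$ whose component outside a subspace of fixed dimension is noise, independent of the label and of the other component. Let $k$ be the highest order of moments needed to uncover this subspace, a few directions at a time. We show that $O(\log d)$ trace ratio and eigenvalue problems recover it from $N=O(d^{k/2})$ samples when $k\ge3$, and from $O(d\log^4d)$ samples when $k=2$, with error $O(\sqrt{d/N})$. The noise may have any unknown distribution whose one-dimensional marginals have bounded moments of order $2k$. The constants depend only on this bound and on the low-dimensional model. The exponent $k/2$ was known for Gaussian data, where it is the threshold for low-degree polynomial tests.

**Key words.** Trace optimization, Repulsion graphs, Linear dimension reduction, Multi-index models, Sample complexity.

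## 1. Introduction.

Supervised dimension reduction looks for a projection that keeps what distinguishes the classes. Ngo, Bellalij and Saad [11] studied methods that obtain it by maximizing

$$\frac{\mathrm{Tr}\,[V^TAV]}{\mathrm{Tr}\,[V^TBV]},\qquad V^TV=I, \tag{1.1}$$

where $A$ and $B$ come from graphs on the training set. They reduced (1.1) to a few standard eigenvalue problems and related it to the repulsion graphs of [6]. Their experiments also show that the maximizer can overfit, and that a larger ratio need not give better recognition. This leaves a basic question open: when does a method of this kind find the right subspace, and how many samples does it need?

We address this question for the model

$$x=Uz+w,\qquad U^TU=I,\quad U^Tw=0,\quad w\text{ independent of }(z,y). \tag{1.2}$$

Here $x\in\mathbb R^d$ is a data point, $y$ is its label, and $z\in\mathbb R^p$ with $p$ fixed. The matrix $U$ and the laws of $(z,y)$ and $w$ are unknown. The difficulty is governed by an integer $k$, defined in Section 3. Class means correspond to $k=1$ and class covariances to $k=2$. If $z$ is uniform on $\{\pm1\}^p$ and $y=z_1\cdots z_p$, then $k=p$.

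For standard Gaussian $x$, Damian, Lee and Bruna [2] recover the subspace from $O(d^{k/2})$ samples for $k\geq 2$, and prove a matching bound for low-degree polynomial tests. See [3] for $p=1$ and [4] for related robust algorithms. This theory has been extended to spherically symmetric data [5, 8]. These methods use Hermite polynomials or spherical harmonics, which are tied to the input law. The method of [15] allows other inputs, but requires their density. Product models such as (1.2) were considered by Vempala and Xiao [13], with further conditions on the moments and larger polynomial sample sizes. For nonlinear supervised Laplacean embeddings, see [10].

Our main result is that *for $k\ge3$, the Gaussian sample size $O(d^{k/2})$ suffices for every noise distribution with bounded moments of order $2k$, and the distribution need not be known.* The noise may be discrete, clustered, skewed or anisotropic, and its coordinates may be dependent. To our knowledge, no earlier polynomial-time method has this guarantee.

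The obstacle is visible for $k=3$. For isotropic data, the natural edge weights $\langle x_i,x_l\rangle^2$ have mean $d$. This adds to the sample matrix a spurious rank-one term of norm about $d^2/N$, which exceeds the signal until $N\approx d^2$. Hermite polynomials subtract such terms when the law is Gaussian. We leave them in place. Their total size is controlled by a trace, so they can occupy only a small fraction of the dimensions. A trace ratio problem that keeps *half* of the dimensions therefore keeps the signal along with them, and we repeat with fresh samples.

Several ingredients have precedents. The chain of subspaces in Section 3, and the use of a kernel on the labels and known coordinates, are adapted from [2]. Tensor unfolding is used in [12] and, under heavy tails, in [1]. Gradual dimension reduction appears in [9], and recursion on the top half of a spectrum is used for robust mean estimation in [7].

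Throughout, $P_S$ is the orthogonal projector onto $S$. We write $|\cdot|$ for Hilbert space norms, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|Z\|_s=(\mathbb E|Z|^s)^{1/s}$. A prime on a random variable denotes an independent copy.

## 2. Preliminaries.

We need one property of (1.1), which concerns the directions that it discards.

**Lemma 2.1.** *Let $A$ be positive semi-definite, and let $B$ be positive definite with condition number at most $2$. Let $V$ maximize (1.1) over matrices with $s$ columns. Then every unit vector $b$ orthogonal to the columns of $V$ satisfies $b^TAb\le 2\,\mathrm{Tr}\,[A]/s$.*

*Proof.* Let $\rho_*$ be the optimal ratio and $G=A-\rho_*B$. As in [11], $V$ maximizes $\mathrm{Tr}\,[V^TGV]$, and the maximum is zero. Some column $v$ of $V$ thus has $v^TGv\le0$. Exchanging $v$ for $b$ cannot increase the trace, so $b^TGb\le0$. Hence $b^TAb\le\rho_*\lambda_{\max}(B)$. Finally, $\rho_*\le\mathrm{Tr}\,[A]/(s\lambda_{\min}(B))$. □

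Fix $k\ge2$ and put $q=2k$. The label $y$ takes finitely many values. Our moment assumption is

$$\|\langle x,v\rangle\|_q\le K|v|\qquad\text{for all }v\in\mathbb R^d. \tag{2.1}$$

For a fixed matrix $D$, and a random element $Z$ of a separable Hilbert space, it implies

$$\|Dx\|_q\le K\|D\|_F,\qquad \|x^TDx'\|_q\le K^2\|D\|_F, \tag{2.2}$$

$$\|\mathbb E[(Dx)Z^*]\|_F\le K\|D\|\,\|Z\|_2. \tag{2.3}$$

The first bound is the triangle inequality in $L^{q/2}$ for the sum of squares $|Dx|^2$. The second follows by conditioning on $x'$. For (2.3), Cauchy–Schwarz gives $|\mathbb E[Dx\langle Z,e\rangle]|\le K\|D\|\,\|\langle Z,e\rangle\|_2$, and we sum the squares over an orthonormal basis.

We will also average a Hilbert-valued function $h(\xi,\xi')$ over all $n^2$ pairs from two independent samples of size $n$. By the orthogonality of the Hoeffding decomposition, the average $\bar h$ satisfies

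$$\mathbb E|\bar h-\mathbb Eh|^2\le\frac{\mathbb E|\mathbb E[h\mid\xi]|^2+\mathbb E|\mathbb E[h\mid\xi']|^2}{n}+\frac{\mathbb E|h|^2}{n^2}. \tag{2.4}$$

## 3. Existence and uniqueness of the discriminant subspace.

The proofs use less than the independence in (1.2). Call a subspace $S$ *$k$-sufficient* if

$$\mathbb E\big[(P_{S^\perp}x)^{\otimes j}\mid y,P_Sx\big]\text{ is almost surely constant for }j=1,\dots,k. \tag{3.1}$$

The whole space is $k$-sufficient, and so is the range of $U$ in (1.2).

To test (3.1) we use the class graph with heat kernel weights. Let $\Phi$ be the feature map, with values in a separable Hilbert space $\mathcal H$, such that

$$\langle\Phi(y,s),\Phi(\tilde y,\tilde s)\rangle=\mathbf 1\{y=\tilde y\}\,e^{-|s-\tilde s|^2/2},\qquad s,\tilde s\in\mathbb R^d.$$

Then $|\Phi|=1$, and $\Phi$ is $1$-Lipschitz in $s$. Define

$$\ell_S=\Phi(y,P_Sx)-\mathbb E\Phi(y,P_Sx),\qquad T_j(S)=\mathbb E\big[\ell_S\otimes(P_{S^\perp}x)^{\otimes j}\big].$$

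**Lemma 3.1.** *The conditional moment of order $j$ in (3.1) is constant if and only if $T_j(S)=0$.*

*Proof.* Let $\omega$ be an entry of this conditional moment, minus its mean. The corresponding entry of $T_j(S)$ is $\mathbb E[\omega\,\Phi(y,P_Sx)]$. Its squared norm is

$$\sum_c\int\Big|\mathbb E\big[\omega\,\mathbf 1\{y=c\}\,e^{\mathrm i\langle t,P_Sx\rangle}\big]\Big|^2\,d\gamma(t),$$

where $\gamma$ is the standard Gaussian measure. By uniqueness of Fourier transforms, this vanishes exactly when $\omega=0$ almost surely. □

The *unfolding* of a tensor $T=\mathbb E[\ell\otimes a^{\otimes j}]$ is the operator

$$R=\mathbb E\big[a\,(\ell\otimes a^{\otimes(j-1)})^*\big]:\ \mathcal H\otimes(\mathbb R^d)^{\otimes(j-1)}\to\mathbb R^d.$$

If $F$ is its range, then $T\in\mathcal H\otimes F^{\otimes j}$, because $T$ is symmetric in its last $j$ factors.

When $S$ is not $k$-sufficient, let $j(S)\le k$ be the least $j$ with $T_j(S)\ne0$. Let $F(S)\subseteq S^\perp$ be the range of the unfolding of that tensor. Form the chain

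$$S_0=\{0\},\qquad S_{t+1}=S_t\oplus F(S_t). \tag{3.2}$$

It ends at a $k$-sufficient subspace, which we denote by $S^{(k)}$. The *margin* is the smallest nonzero singular value of the unfoldings used in (3.2), or $+\infty$ if there are none.

**Proposition 3.2.** *The subspace $S^{(k)}$ is contained in every $k$-sufficient subspace.*

*Proof.* Let $\tilde S$ be $k$-sufficient and $S\subseteq\tilde S$. Suppose that $j\le k$ and $T_i(S)=0$ for $i<j$. Note that $T_0(S)=\mathbb E\ell_S=0$ always. Write $P_{S^\perp}x=a+b$, with $a=(P_{\tilde S}-P_S)x$ and $b=P_{\tilde S^\perp}x$. Both $\ell_S$ and $a$ are functions of $(y,P_{\tilde S}x)$. So for $1\le i\le j$,

$$\mathbb E[\ell_S\otimes a^{\otimes(j-i)}\otimes b^{\otimes i}]=\mathbb E[\ell_S\otimes a^{\otimes(j-i)}]\otimes\mathbb E[b^{\otimes i}]=0,$$

since the first factor is a projection of $T_{j-i}(S)$. Therefore

$$T_j(S)=\mathbb E\big[\ell_S\otimes((P_{\tilde S}-P_S)x)^{\otimes j}\big]. \tag{3.3}$$

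In particular $F(S)\subseteq\tilde S$, so the chain never leaves $\tilde S$. □

We can now state the main result. Put

$$\nu=d^{k/2}+d\log^4d,$$

so that $\nu=O(d^{k/2})$ for $k\ge3$.

**Theorem 3.3.** *For all $k\ge2$, $p\ge1$, $K\ge1$ and $\sigma>0$ there is a constant $C$ with the following property. Suppose that (2.1) holds, that $\dim S^{(k)}\le p$, and that the margin is at least $\sigma$. Given $k,p,K,\sigma$ and $N\ge C\nu$ independent samples, Algorithm 5.1 returns a subspace $\hat S$ such that, with probability at least $0.9$,*

$$\dim\hat S=\dim S^{(k)},\qquad\|P_{\hat S}-P_{S^{(k)}}\|\le C\sqrt{d/N}.$$

*It solves $O(\log d)$ trace ratio or symmetric eigenvalue problems of order at most $d$, and uses $O(N^3)$ further operations. The same holds if the algorithm observes $(Hx,y)$ instead of $(x,y)$, for a fixed unknown matrix $H$ with $\|H-I\|\le K\sqrt{d/N}$.*

Call $(z,y)$ *irreducible* if there is no proper subspace $S\subset\mathbb R^p$ with $P_{S^\perp}z$ independent of $(y,P_Sz)$. This is no restriction in (1.2), since such a component can be moved into $w$.

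**Corollary 3.4.** *Fix an irreducible law of $(z,y)$ with $\mathbb Ee^{c|z|}<\infty$ for some $c>0$. There is a least $k\ge2$ for which $\mathbb R^p$ is the only $k$-sufficient subspace of $(z,y)$. In model (1.2), suppose that $\|\langle w,v\rangle\|_{2k}\le K_w|v|$ for all $v$. Then $N\ge C\nu$ samples recover the range of $U$ with error $C\sqrt{d/N}$, with probability at least $0.9$. The constant $C$ and the inputs $k,p,K,\sigma$ depend only on $K_w$ and the law of $(z,y)$.*

*Proof.* By Proposition 3.2, the subspaces $S^{(k)}$ of $(z,y)$ increase with $k$. They stabilize at a subspace $S$ that is $k$-sufficient for all $k$. The conditional law of $P_{S^\perp}z$ given $(y,P_Sz)$ then has the same moments as its unconditional law, which is determined by its moments. The two laws coincide, and irreducibility gives $S=\mathbb R^p$.

Now apply (3.3) to $x$, with $\tilde S$ the range of $U$. The chain of $x$ and its tensors are the images under $U$ of those of $z$. So the margin does not depend on $d$, $U$ or $w$. Condition (2.1) holds with $K=1+K_w+\|z\|_{2k}$, and Theorem 3.3 applies. □

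For standard Gaussian $x$, this $k$ is the generative leap exponent of [2], or $2$ if that exponent is $1$.

## 4. Conversion to a sequence of trace ratio problems.

This section estimates one link of the chain (3.2). The earlier links are known only approximately, so we allow errors in both the data and the labels.

Fix $1\le j\le k$. Let $a=\Gamma x$ and $\hat a=\hat\Gamma x$ for fixed $d\times d$ matrices, and put $D=\hat\Gamma-\Gamma$. Let $\ell,\hat\ell\in\mathcal H$ be functions of $(x,y)$. Assume

$$\|\Gamma\|,\|\hat\Gamma\|\le2,\qquad|\ell|,|\hat\ell|\le2,\qquad\|D\|_F\le\delta,\qquad\|\hat\ell-\ell\|_q\le\delta. \tag{4.1}$$

Let $T=\mathbb E[\ell\otimes a^{\otimes j}]$, with unfolding $R$ and range $F$. Assume that $\dim F\le p$, and that the nonzero singular values of $R$ are at least $\sigma/2$. We allow $F=\{0\}$. The task is to find $F$ from samples of $(\hat a,\hat\ell)$.

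The notation $\lesssim$ hides constants depending only on $k,p,K,\sigma$. Since $T\in\mathcal H\otimes F^{\otimes j}$,

$$T=\mathbb E[\ell\otimes(P_Fa)^{\otimes j}],\qquad|T|\lesssim1. \tag{4.2}$$

Call an orthogonal projector $P$ *faithful* if $\|(I-P)P_F\|\le1/(2k)$. Put $R_P=R\,(I\otimes P^{\otimes(j-1)})$, so that

$$R_PR_P^*=\mathbb E\big[\langle\ell,\ell'\rangle\langle a,Pa'\rangle^{j-1}aa'^T\big]. \tag{4.3}$$

The range of $R^*$ lies in $\mathcal H\otimes F^{\otimes(j-1)}$. If $P$ is faithful, $I\otimes P^{\otimes(j-1)}$ multiplies lengths in that space by at least $(1-1/(2k))^{j-1}\ge1/2$. In that case $R_P$ has range $F$, and its nonzero singular values are at least $\sigma/4$.

### 4.1. The halving step.

Let $j\ge2$, and let $P$ be a fixed projector of rank $m\ge2$. Draw two batches $(\hat a_i,\hat\ell_i)$ and $(\hat a_l',\hat\ell_l')$, each of size $n$. Put $\eta=d/n$ and assume

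$$\delta^2\le\eta\le1. \tag{4.4}$$

Let $X$ and $X'$ have columns $P\hat a_i$ and $P\hat a_l'$. Define the $n\times n$ matrices

$$\Omega_{il}=\langle\hat a_i,P\hat a'_l\rangle^{j-1},\qquad W_{il}=\langle\hat\ell_i,\hat\ell'_l\rangle\,\Omega_{il},\qquad\Lambda_{il}=\langle\hat\ell_i,\hat\ell_l\rangle.$$

With $\circ$ denoting the entrywise product, set

$$M=\frac1{n^2}XWX'^T,\qquad A=MM^T+\frac\eta{n^3}X(\Lambda\circ\Omega\Omega^T)X^T. \tag{4.5}$$

The second term in $A$ will absorb the errors in the labels.

The step maximizes (1.1) within the range of $P$, using $\lceil m/2\rceil$ columns, and returns $P^+=VV^T$. The matrix $B$ may be any positive definite matrix with condition number at most $2$, even one that depends on the data. Examples are the identity and a within-class scatter matrix with a sufficient diagonal shift.

For the analysis, define for $b\in\mathbb R^d$ the operator

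$$f(b)=\frac1n\sum_i\langle\hat a_i,Pb\rangle^{j-1}P\hat a_i\,\hat\ell_i^{\,*}:\ \mathcal H\to\mathbb R^d.$$

Then

$$M=\frac1n\sum_lf(\hat a_l')\hat\ell_l'\,(P\hat a_l')^T,\qquad A=MM^T+\frac\eta n\sum_lf(\hat a_l')f(\hat a_l')^*. \tag{4.6}$$

From (2.2) we have

$$\|P\hat a\|_q\lesssim\sqrt m,\quad\|\langle\hat a,P\hat a'\rangle\|_q\lesssim\sqrt m,\quad\|P_FP\hat a\|_q\lesssim1,\quad\|\hat a-a\|_q+\|D^TP\hat a\|_q\lesssim\delta. \tag{4.7}$$

The first three bounds also hold with $a$ in place of $\hat a$. The moment estimates below follow from (4.7) and Hölder's inequality. A product of two independent factors, such as $|P\hat a|\,|P\hat a'|$, counts as a single factor in $L^q$. We also use $1/n\le\eta/m$ repeatedly.

Split $g(b)=\mathbb Ef(b)$ as $g_0(b)+g_1(b)$, where $g_0(b)=\mathbb E[\langle a,Pb\rangle^{j-1}Pa\,\ell^*]$. Then

$$\|g_0(b)\|_F\lesssim|P_FPb|^{j-1},\qquad\|g_1(b)\|_F\lesssim\delta\,|Pb|^{j-1}. \tag{4.8}$$

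The first bound follows from (4.2). For the second, replace in turn the vector $P\hat a$, the weight $\langle\hat a,Pb\rangle^{j-1}$ and the label $\hat\ell$ by their exact versions, and apply (2.3) to each difference.

The maps $g_0$ and $g_1$ are homogeneous polynomials of degree $j-1$ in $P_FPb$ and $Pb$, respectively. By polarization, (4.8) therefore gives

$$\begin{aligned}\|g_0(b)-g_0(\tilde b)\|_F&\lesssim|b-\tilde b|\,(|P_FPb|+|P_FP\tilde b|)^{j-2},\\ \|g_1(b)-g_1(\tilde b)\|_F&\lesssim\delta\,|b-\tilde b|\,(|Pb|+|P\tilde b|)^{j-2}.\end{aligned} \tag{4.9}$$

### 4.2. The trace of $A$.

Individual eigenvalues of $A$ can be much larger than the signal. Only their sum needs to be controlled.

**Lemma 4.1.** *Under (4.4), $\mathbb E\,\mathrm{Tr}\,[A]\lesssim1+\eta^2m^{j-1}$.*

*Proof.* For fixed $b$, the operator $f(b)$ is an average of $n$ independent terms. Hence

$$\mathbb E\|f(\hat a')\|_F^2\le\mathbb E\|g(\hat a')\|_F^2+\frac4n\,\mathbb E\big[\langle\hat a,P\hat a'\rangle^{2j-2}|P\hat a|^2\big]\lesssim1+\delta^2m^{j-1}+\frac{m^j}n.$$

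After multiplication by $\eta$, this gives the required bound for the second term of $A$ in (4.6).

The matrix $M$ is the two-sample average of

$$h=\langle\hat\ell,\hat\ell'\rangle\langle\hat a,P\hat a'\rangle^{j-1}P\hat a\,(P\hat a')^T.$$

We have $\mathbb E\|h\|_F^2\lesssim m^{j+1}$. The conditional mean of $h$ given the primed sample is $g(\hat a')\hat\ell'(P\hat a')^T$. By (4.8), its second moment is $\lesssim m+\delta^2m^j$. The other conditional mean obeys the same bound by symmetry. So (2.4) gives

$$\mathbb E\|M-\mathbb EM\|_F^2\lesssim\eta+\eta^2m^{j-1}.$$

It remains to bound $\mathbb EM$. This equals $\tilde R\tilde R^*$, where $\tilde R$ is the unfolding of $\mathbb E[\hat\ell\otimes(P\hat a)^{\otimes j}]$. We use the triangle inequality for the Schatten norm $J\mapsto\|JJ^*\|_F^{1/2}$. By telescoping, $\tilde R$ is the sum of $PR_P$, whose norm is $\lesssim1$ by (4.2), and $j+1$ operators

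$$J=\mathbb E\big[Y_1(Z\otimes Y_2\otimes\cdots\otimes Y_j)^*\big].$$

Here $Z\in\{\ell,\hat\ell-\ell\}$ and $Y_i\in\{Pa,P\hat a,PDx\}$, and exactly one factor is a difference, namely $\hat\ell-\ell$ or $PDx$. For a matrix $E$ with $\|E\|_F=1$,

$$\mathrm{Tr}\,[E^TJJ^*]=\mathbb E\Big[\langle Z,Z'\rangle\,(Y_1^TEY_1')\prod_{i=2}^j\langle Y_i,Y_i'\rangle\Big].$$

By (4.1) and (2.2), the first two factors have $L^q$ norm $\lesssim1$, and the others have $L^q$ norm $\lesssim\sqrt m$. The factor containing the difference gains an additional $\delta^2$. As $j+1\le q$, Hölder's inequality gives $\|JJ^*\|_F\lesssim\delta^2m^{(j-1)/2}$. Thus $\|\mathbb EM\|_F^2\lesssim1+\delta^4m^{j-1}$, and the lemma follows from (4.4). □

### 4.3. The loss in one step.

We now show that the discarded half is almost orthogonal to $F$.

**Lemma 4.2.** *Assume (4.4), let $P$ be faithful, and put $Q=P-P^+$. Then*

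$$\mathbb E\|QP_F\|\lesssim m^{-1/2}+\eta^{1/2}+\eta\,m^{(j-2)/2}.$$

*Proof.* Fix a unit vector $u\in F$. Since $P$ is faithful, both $R_PR_P^*$ and $P_FP$ are invertible on $F$, with inverses of norm $\lesssim1$. So there is a deterministic $v\in F$ with

$$R_PR_P^*Pv=u,\qquad|v|\lesssim1.$$

Consider the vector

$$\zeta=\frac1n\sum_lf(\hat a_l')\,\ell_l'\,\langle a_l',Pv\rangle.$$

It uses the exact labels of the second batch, and serves only in the proof. We show that $Q\zeta$ is small and that $\zeta$ is close to $Pu$.

*The size of $Q\zeta$.* Put $e_l=\ell_l'\langle a_l',Pv\rangle-\hat\ell_l'\langle\hat a_l',Pv\rangle$. Then $\mathbb E|e_l|^2\lesssim\delta^2$, and

$$\zeta=Mv+\frac1n\sum_lf(\hat a_l')e_l.$$

By (4.6) and Cauchy–Schwarz, every vector $b$ satisfies

$$\langle b,\zeta\rangle^2\le(b^TAb)\,\Theta,\qquad\Theta=|v|^2+\frac1{\eta n}\sum_l|e_l|^2.$$

Moreover $\mathbb E\Theta\lesssim1$, by (4.4). Lemma 2.1 now gives $|Q\zeta|^2\le4\,\Theta\,\mathrm{Tr}\,[A]/m$. With Lemma 4.1 and Cauchy–Schwarz we obtain

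$$\mathbb E|Q\zeta|\lesssim m^{-1/2}+\eta\,m^{(j-2)/2}. \tag{4.10}$$

*The mean of $\zeta$.* We have $\mathbb E\zeta=\mathbb E[g(\hat a')\ell'\langle a',Pv\rangle]$. Insert

$$g(\hat a')=g_0(a')+[g_0(\hat a')-g_0(a')]+g_1(a')+[g_1(\hat a')-g_1(a')].$$

By (4.3), the first term contributes $PR_PR_P^*Pv=Pu$. By (4.9), the second contributes $O(\delta)$ and the fourth $O(\delta^2m^{(j-2)/2})$.

The integrand for the third term is a linear function of $\ell'\otimes a'^{\otimes j}$. By (4.2), its mean is unchanged when $a'$ is replaced by $P_Fa'$. By (4.8), that mean is $O(\delta)$. Therefore

$$|\mathbb E\zeta-Pu|\lesssim\eta^{1/2}+\eta\,m^{(j-2)/2}. \tag{4.11}$$

*The variance of $\zeta$.* The vector $\zeta$ is the two-sample average of

$$h=\langle\hat\ell,\ell'\rangle\langle\hat a,P\hat a'\rangle^{j-1}\langle a',Pv\rangle\,P\hat a,$$

and $\mathbb E|h|^2\lesssim m^j$. Given the primed sample, the mean of $h$ is $g(\hat a')\ell'\langle a',Pv\rangle$. Its second moment is $\lesssim1+\delta^2m^{j-1}$.

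Given the unprimed sample, the mean of $h$ is $\langle\hat\ell,\psi(\hat a)\rangle P\hat a$, where

$$\psi(b)=\mathbb E\big[\langle b,P\hat a'\rangle^{j-1}\langle a',Pv\rangle\,\ell'\big].$$

If $\hat a'$ is replaced by $a'$, then (4.2) bounds this by a constant times $|P_FPb|^{j-1}$. Since $\langle b,P(\hat a'-a')\rangle=\langle D^TPb,x'\rangle$, it follows that

$$|\psi(b)|\lesssim|P_FPb|^{j-1}+|D^TPb|\,|Pb|^{j-2}.$$

By (4.7), this conditional mean has second moment $\lesssim m+\delta^2m^{j-1}$. So (2.4) yields

$$\mathbb E|\zeta-\mathbb E\zeta|^2\lesssim\eta+\eta^2m^{j-2}. \tag{4.12}$$

Finally, $|Qu|=|QPu|\le|Q\zeta|+|\zeta-Pu|$. Combine (4.10)–(4.12), and sum over an orthonormal basis of $F$. □

### 4.4. Repeated halving.

We halve until the dimension is bounded. One further eigenvalue problem, in the full space, then removes the loss accumulated along the way.

**Algorithm 4.1.** *Estimation of $F$ at order $j$*

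1. Input: $j$, $\sigma$, a stopping dimension $r\ge1$, and batch sizes $n_0,n_1$.
2. Set $P:=I$ and $t:=1$.
3. While $j\ge2$ and $\operatorname{rank}P>r$: perform a halving step with fresh batches of size $\lfloor n_0/t^2\rfloor$, and set $P:=P^+$, $t:=t+1$.
4. From one fresh batch of size $n_1$, form
$$\hat G=\frac1{n_1^2}\sum_{i,l}\langle\hat\ell_i,\hat\ell_l\rangle\langle\hat a_i,P\hat a_l\rangle^{j-1}\hat a_i\hat a_l^T.$$
5. Return the span $\hat F$ of the eigenvectors of $\hat G$ with eigenvalue greater than $(\sigma/8)^2$.

The algorithm uses at most $4n_0+n_1$ samples. Put $\alpha=1/(30pk)$.

**Proposition 4.3.** *There are $r,C_0,C_1$, depending only on $k,p,K,\sigma$, with the following property. Let $n_0=\lceil C_0\nu\rceil$, and suppose that*

$$\delta^2\le d/n_0,\qquad\varepsilon:=C_1\big(\delta+\sqrt{d/n_1}\big)<1.$$

*Then, with probability at least $1-2\alpha$, $\dim\hat F=\dim F$ and $\|P_{\hat F}-P_F\|\le\varepsilon$.*

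*Proof.* At step $t$ the rank is $m_t=\lceil d/2^{t-1}\rceil$, and $t\le1+\log_2d$. For large $C_0$, the value of $\eta$ at that step satisfies

$$d/n_0\le\eta_t\le2t^2d/n_0\le1,$$

so (4.4) holds.

Let $\Xi$ be the sum of the losses $\|QP_F\|$ over those steps that start from a faithful projector. Apply Lemma 4.2 conditionally on the earlier batches. This gives

$$\mathbb E\,\Xi\lesssim\sum_t\big(m_t^{-1/2}+\eta_t^{1/2}+\eta_tm_t^{(j-2)/2}\big)\lesssim r^{-1/2}+(\nu/n_0)^{1/2}+\nu/n_0.$$

Here the first sum is geometric, and the second uses $d\,(\sum_tt)^2\lesssim\nu$. The third uses $\sum_tt^22^{-t/2}<\infty$ if $j\ge3$, and $d\sum_tt^2\lesssim\nu$ if $j=2$.

Choose $r$ and $C_0$ so that $\mathbb E\,\Xi\le\alpha/(2k)$. With probability at least $1-\alpha$, we then have $\Xi\le1/(2k)$. Each step increases $\|(I-P)P_F\|$ by at most its loss. By induction, all the projectors are faithful on this event, including the last.

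Condition on the last $P$. If $j\ge2$, its rank is at most $r$. We have $\hat G=\hat R\hat R^*$, where

$$\hat R=\frac1{n_1}\sum_i\hat a_i\big(\hat\ell_i\otimes(P\hat a_i)^{\otimes(j-1)}\big)^*.$$

By (2.2), $\mathbb E\|\hat R-\mathbb E\hat R\|_F^2\lesssim d\,r^{j-1}/n_1$. For a unit vector $u$, telescoping and Hölder's inequality give

$$\Big|\mathbb E\big[\langle\hat a,u\rangle\,\hat\ell\otimes(P\hat a)^{\otimes(j-1)}-\langle a,u\rangle\,\ell\otimes(Pa)^{\otimes(j-1)}\big]\Big|\lesssim\delta\,r^{(j-1)/2}.$$

Thus $\|\mathbb E\hat R-R_P\|\lesssim\delta\,r^{(j-1)/2}$. For a suitable $C_1$, Markov's inequality gives $\|\hat R-R_P\|\le\sigma\varepsilon/8<\sigma/8$ with probability at least $1-\alpha$.

The nonzero singular values of $R_P$ are at least $\sigma/4$. So exactly $\dim F$ singular values of $\hat R$ exceed $\sigma/8$. Any unit vector in $\hat F$ equals $\hat R\chi$ for some $|\chi|\le8/\sigma$, and hence lies within $\varepsilon$ of $R_P\chi\in F$. As the dimensions agree, $\|P_{\hat F}-P_F\|\le\varepsilon$. □

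### 4.5. Relation to repulsion graphs.

Consider the first link of the chain, with $c$ equally likely classes and exact centering. Then $\langle\ell,\ell'\rangle=\mathbf 1\{y=y'\}-1/c$. The matrix $W$ is proportional to

$$W^{\rm class}-\rho\,W^{\rm rep},\qquad\rho=\frac1{c-1},$$

where the two terms carry the weights $\Omega_{il}$ on edges within classes and between classes.

This is an attraction term minus a repulsion term, as in [6, 11]. The penalty is set by the class proportions and does not come from maximizing a ratio. Any other value adds to $\mathbb EM$ a multiple of $\mathbb E[\langle x,Px'\rangle^{j-1}Px\,(Px')^T]$, which contains no label information. Our graphs differ from those of [6] in being complete bipartite, with polynomial weights and no degree term.

## 5. Recovery of the whole subspace.

It remains to follow the chain (3.2). We take $r$ and $n_0$ from Proposition 4.3, and set $n_1=\lfloor N/(6pk)\rfloor$.

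**Algorithm 5.1.** *Estimation of $S^{(k)}$*

1. Set $\hat S:=\{0\}$.
2. Compute the mean $\hat\mu$ of $\Phi(y,P_{\hat S}x)$ over a fresh batch of size $n_1$.
3. For $j=1,\dots,k$, run Algorithm 4.1 with $\hat a=(I-P_{\hat S})x$ and $\hat\ell=\Phi(y,P_{\hat S}x)-\hat\mu$. Stop at the first $j$ for which $\hat F\ne\{0\}$.
4. If there is no such $j$, return $\hat S$. Otherwise set $\hat S:=\hat S\oplus\hat F$.
5. If $\dim\hat S\ge p$, return $\hat S$. Otherwise go to line 2.

*Proof of Theorem 3.3.* We treat the general case, in which $Hx$ is observed. Take $C$ large enough that $n_1\ge n_0$ and $\|H-I\|\le1/(2k)$. There are at most $p$ passes, and each uses at most $(1+5k)n_1$ samples. So $N$ samples suffice. All inner products in $\mathcal H$ are computed from the kernel, and the operation count follows from (4.5).

Put $\theta=\sqrt{d/n_1}$, so that $\|H-I\|\le K\theta$. Suppose that after $t$ passes

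$$\dim\hat S=\dim S_t,\qquad\|P_{\hat S}-P_{S_t}\|\le L_t\theta. \tag{5.1}$$

This holds for $t=0$ with $L_0=0$. Condition on the samples used so far. With probability at least $1-\alpha$, the new $\hat\mu$ is within $(\alpha n_1)^{-1/2}$ of its expectation. Condition on such a value, and apply Section 4 with

$$\Gamma=H(I-P_{S_t}),\qquad\hat\Gamma=(I-P_{\hat S})H,\qquad\ell=\ell_{S_t},\qquad\hat\ell=\Phi(y,P_{\hat S}Hx)-\hat\mu.$$

The matrices $\hat\Gamma-\Gamma=HP_{S_t}-P_{\hat S}H$ and $P_{\hat S}H-P_{S_t}$ have rank at most $2p$ and norm at most $(L_t+2K)\theta$. By (2.2) and the Lipschitz property of $\Phi$, condition (4.1) holds with

$$\delta=C_2(1+L_t)\theta,\qquad C_2=C_2(k,p,K).$$

Suppose for the moment that the two inequalities required in Proposition 4.3 hold. There are two cases.

- If $j<j(S_t)$, or if $S_t$ is already $k$-sufficient, then $T=0$ by Lemma 3.1. Algorithm 4.1 returns $\{0\}$ with probability at least $1-2\alpha$.
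- If $j=j(S_t)$, then $T=(I\otimes H^{\otimes j})T_j(S_t)$. Its unfolding has range $F=HF(S_t)$, and its nonzero singular values are at least $(1-1/(2k))^j\sigma\ge\sigma/2$. With probability at least $1-2\alpha$, the output has the right dimension and $\|P_{\hat F}-P_F\|\le C_1(\delta+\theta)$.

In the second case, $\|P_F-P_{F(S_t)}\|\le\|H-I\|$. Also $\hat F\perp\hat S$, because every $\hat a_i$ is orthogonal to $\hat S$. So (5.1) holds at $t+1$ with

$$L_{t+1}=L_t+K+C_1\big(C_2(1+L_t)+1\big).$$

The numbers $L_0,\dots,L_p$ depend only on $k,p,K,\sigma$. By increasing $C$ we make $n_1/n_0$ so large that $\delta^2\le d/n_0$ and $C_1(\delta+\theta)<1$ in every pass, as was supposed. The total failure probability is at most $p(1+2k)\alpha\le0.1$. On the remaining event the algorithm follows the chain to its end, and (5.1) is the asserted bound. □

The matrix $H$ in the theorem allows for estimated whitening. For sub-Gaussian data, the signal and noise therefore need not be orthogonal in the observed coordinates.

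**Corollary 5.1.** *Under the hypotheses of Theorem 3.3, assume also that $\mathbb Ex=0$, $\mathbb Exx^T=I$, and $\|\langle x,v\rangle\|_s\le K\sqrt s\,|v|$ for all $v$ and $s\ge2$. Suppose that we observe $2N$ samples of $(\Psi x,y)$, where $\Psi$ is an unknown invertible matrix and $N\ge C\nu$. With probability at least $0.8$, we can compute a matrix $\Pi$ such that*

$$\|\Pi\Psi-OP_{S^{(k)}}\|\le C\sqrt{d/N}$$

*for some orthogonal matrix $O$. The constant $C$ depends only on $k,p,K,\sigma$.*

*Proof.* The second moment matrix of the first $N$ observations is $\Sigma_1=\Psi\Sigma_0\Psi^T$, where $\Sigma_0$ is that of the underlying vectors $x$. The sub-Gaussian covariance bound [14, §4.7] states that $\mathbb E\|\Sigma_0-I\|\lesssim\sqrt{d/N}+d/N$. Thus $\|\Sigma_0-I\|\lesssim\sqrt{d/N}$ with probability at least $0.99$.

The matrix $O=\Sigma_1^{-1/2}\Psi\Sigma_0^{1/2}$ is orthogonal. The whitened observations are

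$$\Sigma_1^{-1/2}\Psi x=H(Ox),\qquad H=O\Sigma_0^{-1/2}O^T.$$

Condition on the first $N$ samples, and apply Theorem 3.3 to $(Ox,y)$ with a larger $K$. The matrix $\Pi=P_{\hat S}\Sigma_1^{-1/2}$ has the required property. □

## 6. Necessity of the sample size.

The error $\sqrt{d/N}$ is already the optimal rate for two Gaussian classes with unit covariance and means $\pm u$, $|u|=1$. For the exponent $k/2$ we recall the low-degree calculation of [3]; see also [2].

Let $x$ be standard Gaussian and $y=\pm1$, with $\mathbb E[y\mid x]=\varphi(\langle u,x\rangle)$. Take $u$ uniform on $\{\pm d^{-1/2}\}^d$. Choose $|\varphi|\le1$ so that its first nonzero Hermite coefficient has degree $k$. For example, divide the $k$th Legendre polynomial on $[-1,1]$ by the Gaussian density, extend it by zero, and rescale. This is an instance of Corollary 3.4 with $p=1$.

Compare $N$ samples from this model with $N$ samples whose labels are independent fair signs. Let $c_i$ be the normalized Hermite coefficients of $\varphi$, and put $\tau=\langle u,u'\rangle$. Project the likelihood ratio onto polynomials of degree at most $\Delta$ in the data points. Its squared norm is the expectation of the part of $(1+\sum_{i\ge k}c_i^2\tau^i)^N$ of degree at most $\Delta$ in $\tau$. Since $\sum_ic_i^2\le1$ and $\mathbb E|\tau|^{ks}\le(ks/d)^{ks/2}$, this is at most

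$$1+\sum_{1\le s\le\Delta/k}\binom Ns\Big(\frac{ks}d\Big)^{ks/2}\le1+\sum_{s\ge1}\Big(\frac{ekN\Delta^{k/2-1}}{d^{k/2}}\Big)^s.$$

The bound tends to $1$ when $N\Delta^{k/2-1}=o(d^{k/2})$. In that range, the means of any such polynomial under the two hypotheses differ by a vanishing fraction of its null standard deviation. This is the usual evidence that efficient algorithms cannot improve the exponent. It is not a lower bound against all polynomial-time algorithms.

## 7. Conclusion.

For $k\ge3$, the sample size $d^{k/2}$ requires neither Gaussian noise nor knowledge of the noise distribution. Bounded moments and condition (3.1) are enough. The trace ratio enters through the directions it discards: when half of the dimensions are kept, a bound on the trace controls all of them. No bound on the largest spurious eigenvalue is needed.

The result has three limitations. The constants depend on the margin, and our bounds for them grow rapidly with $p$ and $k$. A logarithmic factor remains for $k=2$. Finally, the analysis uses polynomial edge weights, and we do not know whether the sparse nearest-neighbor graphs of [6, 11] can reach the same sample size.
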